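\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\vto}{\overset{v}{\to}}

\begin{document}
\title{\textbf{Short Proofs of Vague Convergence Criteria for Random Measures
with an Application to the Beta Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_n=\sum_{i\le n}p_{i,n}\delta_{\theta_i}$ and
$\mu=\sum_{i\ge1}p_i\delta_{\theta_i}$, with i.i.d.\ continuously distributed
locations that are independent of the weights. Al-Labadi (2016) states that
vague convergence of $\mu_n$ to $\mu$ is equivalent to that of every fixed
partial sum. This is false without a further condition. We show that the
missing condition is exactly the convergence of the total masses to the finite
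mass of $\mu$, and that the convergence then holds in total variation. The
proof uses only the symmetry of fair coins and Scheff\'e's identity. We also
give direct proofs of the metrization theorem of that paper, with its
hypotheses made precise, and of its approximation theorem for the beta
process, which holds as stated and even in total variation.

\vspace{9pt}\noindent\textsc{Key words:} Beta process, L\'evy metric, Random
measures, Symmetrization, Vague convergence.

\vspace{9pt}\noindent\textbf{MSC 2020} Primary 60G57; Secondary 28A33, 62F15.
\end{abstract}

\section{Introduction}

The aim of this paper is to decide, by a short argument, when the first of the
random measures
\begin{equation}\label{sums}
\mu_n=\sum_{i=1}^n p_{i,n}\delta_{\theta_i},\qquad
\mu=\sum_{i=1}^\infty p_i\delta_{\theta_i}
\end{equation}
converges vaguely to the second. Here the $\theta_i$ are i.i.d.\ with a
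continuous distribution $\Pi$ on $\mathbb R$, and the weights are nonnegative
random variables. The Dirichlet process (Ferguson, 1973) and the beta process
(Hjort, 1990) are series of this kind, and finite sums are used to simulate
them.

The main result of Al-Labadi (2016) is that $\mu_n$ converges to $\mu$
precisely when all its truncations converge. Two kinds of truncation share one
symbol in that paper. The abstract, the introduction and the application use
the \emph{partial sums}
\[
\mu_n^{(k)}=\sum_{i=1}^k p_{i,n}\delta_{\theta_i},\qquad
\mu^{(k)}=\sum_{i=1}^k p_i\delta_{\theta_i}.
\]
Theorem 6 and Corollary 7 there, which adapt Grandell (1977), use the
\emph{cut-offs} $\mu^{[k]}(dx)=f_k(x)\mu(dx)$, where $f_k$ vanishes on a right
half-line. Neither version is true exactly as printed (see Section 4), so
neither can be proved without a correction. We treat both. For partial sums we
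prove the ``only if'' half as stated, and the ``if'' half under a condition on
the masses that is also necessary. For cut-offs we prove the full equivalence
under two properties of the $f_k$ on which the original proof also relies. The
theorem on the beta process needs no correction.

Several ingredients are borrowed. The passage from convergence of weights to
convergence of measures is the argument of Scheff\'e (1947); for random
probability measures see also Gil-Leyva, Mena and Nicoleris (2019,
Appendix A). For the converse we use sign changes, a classical device for
random series (Kahane, 1985). Metrics built from cut-offs appear in Grandell
(1977) and, on general spaces, in Basrak and Planini\'c (2018).

Section 2 proves the two criteria, and Section 3 treats the beta process.
Section 4 contains the counterexamples and a comparison with the earlier
proofs. Section 5 concludes.

\section{Vague Convergence of Random Measures and Its Metrization}

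Write $\mu(t)=\mu((-\infty,t])$, and let $\mathcal M$ be the set of Borel
measures on $\mathbb R$ with $\mu(t)<\infty$ for every real $t$. We use the
same notion of convergence as Al-Labadi (2016).

\begin{definition}
For measures in $\mathcal M$, vague convergence $\mu_n\vto\mu$ means that
$\mu_n(t)\to\mu(t)$ whenever $t$ is not an atom of $\mu$.
\end{definition}

We recall Scheff\'e's identity. If nonnegative integrable functions satisfy
$g_n\to g$ pointwise and $\int g_n\to\int g<\infty$, then
\begin{equation}\label{scheffe}
\int|g_n-g|=\int g_n-\int g+2\int(g-g_n)^+\longrightarrow0,
\end{equation}
by dominated convergence, since $(g-g_n)^+\le g$.

The main theorem concerns partial sums. Put $p_{i,n}=0$ for $i>n$, and let
$s_n=\sum_i p_{i,n}$ and $s=\sum_i p_i$.

\begin{theorem}\label{main}
In (\ref{sums}), let the family of all weights be independent of
$(\theta_i)_{i\ge1}$. If one of the following statements holds almost surely,
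then so do the other two.
\begin{enumerate}
\item[(a)] $\mu\in\mathcal M$ and $\mu_n\vto\mu$.
\item[(b)] $\mu_n^{(k)}\vto\mu^{(k)}$ for every $k$, and $s_n\to s<\infty$.
\item[(c)] $\sum_i|p_{i,n}-p_i|\to0$.
\end{enumerate}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) hold outcome by outcome
and need no independence.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Choose $m$ with $\Pi(m)=1/2$. The indicators
$\xi_i=I(\theta_i\le m)$ are independent fair coins, independent of the
weights. Almost surely $m$ is not an atom of $\mu$, so (a) gives
\begin{equation}\label{coins}
\sum_i p_{i,n}\xi_i\longrightarrow\sum_i p_i\xi_i<\infty
\qquad\text{almost surely.}
\end{equation}
Replacing $\xi_i$ by $1-\xi_i$ on any fixed set of indices preserves the joint
law of the coins and the weights, and hence preserves (\ref{coins}). Turn over
all the coins and add the result to (\ref{coins}): this gives
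$s_n\to s<\infty$. Turn over only the $j$th coin and subtract: this gives
$p_{j,n}\to p_j$. Thus, almost surely, every fixed partial sum converges.

(b)$\Rightarrow$(c). Evaluating $\mu_n^{(k)}$ at a point to the right of
$\theta_1,\dots,\theta_k$ gives $\sum_{i\le k}p_{i,n}\to\sum_{i\le k}p_i$.
Hence $p_{k,n}\to p_k$ for each $k$. Now apply (\ref{scheffe}) with counting
measure.

(c)$\Rightarrow$(a). Since every $s_n$ is finite, (c) forces $s<\infty$.
Moreover, $|\mu_n(B)-\mu(B)|\le\sum_i|p_{i,n}-p_i|$ for every Borel set $B$.
\end{proof}

When $s_n=s=1$ the condition on the masses is automatic, and we obtain the
criterion in its original form.

\begin{corollary}
If $\mu_n$ and $\mu$ in Theorem \ref{main} are probability measures, then
$\mu_n\vto\mu$ almost surely if and only if $\mu_n^{(k)}\vto\mu^{(k)}$ almost
surely for every $k$.
\end{corollary}

We turn to cut-offs, for which the result is deterministic. Let $a_k\le b_k$
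be real numbers with $a_k\to\infty$. Let $f_k\ge0$ be right-continuous and of
bounded variation, equal to $1$ on $(-\infty,a_k)$ and to $0$ on
$[b_k,\infty)$. For any $\mu\in\mathcal M$, the measure
$\mu^{[k]}(dx)=f_k(x)\mu(dx)$ is finite. The L\'evy distance
$d_L(\alpha,\beta)$ between finite measures is the infimum of the $h\ge0$ for
which
\begin{equation}\label{levy}
\alpha(x)\le\beta(x+h)+h\quad\text{and}\quad\beta(x)\le\alpha(x+h)+h
\qquad\text{for all }x.
\end{equation}
For $\mu,\nu\in\mathcal M$, set
\[
d(\mu,\nu)=\sum_{k=1}^\infty 2^{-k}
\frac{d_L(\mu^{[k]},\nu^{[k]})}{1+d_L(\mu^{[k]},\nu^{[k]})}.
\]

\begin{theorem}\label{metric}
The function $d$ is a metric on $\mathcal M$. If
$\mu,\mu_1,\mu_2,\ldots\in\mathcal M$ and every $f_k$ is continuous at the
atoms of $\mu$, then the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu_n\vto\mu$.
\item[(ii)] $\mu_n^{[k]}\vto\mu^{[k]}$ for every $k$.
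\item[(iii)] $d(\mu_n,\mu)\to0$.
\end{enumerate}
In particular, $d$ metrizes vague convergence when the $f_k$ are continuous.
\end{theorem}

\begin{proof}
If nondecreasing functions $F_n$ converge to a nondecreasing $F$ on a dense
set, then $F_n(t-)$ and $F_n(t)$ tend to $F(t)$ at each continuity point $t$
of $F$: squeeze them between $F_n(u)$ and $F_n(v)$, with $u<t<v$ in that set.

(i)$\Rightarrow$(ii). Write $f_k(x)=\lambda((x,\infty))$, where
$\lambda=-df_k$ is a finite signed measure. By Fubini's theorem,
\begin{equation}\label{fubini}
\mu_n^{[k]}(t)=\int\min\{\mu_n(t),\mu_n(y-)\}\,\lambda(dy),
\end{equation}
and likewise for $\mu$. The countably many atoms of $\mu$ are not jumps of
$f_k$, so $\mu_n(y-)\to\mu(y-)$ for $|\lambda|$-almost every $y$. If $t$ is
not an atom of $\mu$, bounded convergence gives
$\mu_n^{[k]}(t)\to\mu^{[k]}(t)$. Such $t$ are dense, which proves (ii).

(ii)$\Rightarrow$(iii). Fix $k$ and $h>0$, and put $\alpha=\mu^{[k]}$ and
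$\beta=\mu_n^{[k]}$. Choose non-atoms $x_0<\dots<x_r$ of $\alpha$, with gaps
less than $h$, such that $\alpha(x_0)<h$ and $x_r>b_k$. For large $n$ we have
$\beta(x_0)<h$ and $|\alpha(x_j)-\beta(x_j)|<h$ for all $j$. Then
(\ref{levy}) holds: for $x<x_0$ both left sides are less than $h$; for
$x_0\le x\le x_r$ some $x_j$ lies in $[x,x+h]$; and on $[x_r,\infty)$ both
functions are constant. So each term of $d(\mu_n,\mu)$ tends to $0$. The $k$th
term is at most $2^{-k}$, so the sum tends to $0$ too.

(iii)$\Rightarrow$(i). Given $t$, choose $k$ with $a_k>t+1$. This cut-off
changes nothing on $(-\infty,t+1]$. Hence, for $0<h<1$ and large $n$,
\[
\mu(t-h)-h\le\mu_n(t)\le\mu(t+h)+h.
\]
Let $n\to\infty$ and then $h\to0$.

The last step does not use the hypothesis on atoms. Applied to a constant
sequence, it shows that $d(\nu,\mu)=0$ forces $\nu(t)=\mu(t)$ on a dense set,
so that $\nu=\mu$. Clearly $d$ is symmetric and $d(\mu,\mu)=0$. Chaining the
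inequalities (\ref{levy}) gives the triangle inequality for $d_L$. It passes
to $d$ because $u/(1+u)$ is increasing and subadditive.
\end{proof}

Al-Labadi (2016) takes $a_k=\theta_{(k-1)}$, $b_k=\theta_{(k)}$ and
$f_k(x)=b_k-x$ on $[a_k,b_k)$, where $\theta_{(k)}=\max_{i\le k}\theta_i$ and
we read $\theta_{(0)}$ as $\theta_{(1)}$. If the support of $\Pi$ is unbounded
above, then $a_k\to\infty$ almost surely. Theorem \ref{metric} then covers
these functions for every $\mu$ with no atom at a $\theta_{(k)}$, which is
almost surely the case for each fixed $\mu$. With the continuous functions
$f_k(x)=\min\{1,(\theta_{(k)}-x)^+\}$, it covers all $\mu$ at once.

\section{Application to the Beta Process}

Let $A_0$ be a continuous cumulative hazard function on $[0,t_0]$ with
$a=A_0(t_0)\in(0,\infty)$, and let $\Pi(dz)=dA_0(z)/a$. Let $c\ge0$ be
piecewise continuous on $[0,t_0]$. We use only that $c$ is measurable and
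bounded. For $n\ge2$ and $0<x\le1$, let $L_{n,z}(x)$ be the probability that a
$\mathrm{beta}(c(z)/n,\,c(z)-c(z)/n)$ variable exceeds $x$, with $L_{n,z}=0$
when $c(z)=0$. Let
\[
M_z(x)=a\,c(z)\int_x^1y^{-1}(1-y)^{c(z)-1}\,dy.
\]
Inverses are defined by $G^{-1}(u)=\inf\{x\in(0,1]:G(x)\le u\}$. In
particular, $L_{n,z}^{-1}(u)=0$ for $u\ge1$.

The series $A$ below is the Wolpert and Ickstadt (1998) representation of the
beta process with parameters $c$ and $A_0$. The next result contains Theorem 8
of Al-Labadi (2016). A closely related approximation for constant $c$ was
given by Al-Labadi and Zarepour (2014).

\begin{theorem}\label{beta}
Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson
process, independent of $(\theta_i)_{i\ge1}$, and put
\[
A_n=\sum_{i=1}^nL_{n,\theta_i}^{-1}\Big(\frac{\Gamma_i}{an}\Big)\delta_{\theta_i},
\qquad
A=\sum_{i=1}^\infty M_{\theta_i}^{-1}(\Gamma_i)\delta_{\theta_i}.
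\]
Almost surely, $A$ is finite and $A_n\to A$ in total variation, hence vaguely.
\end{theorem}

\begin{proof}
Call the weights $p_{i,n}$ and $p_i$. Both vanish if $c(\theta_i)=0$, so fix
$i$ with $c=c(\theta_i)>0$. For $2\le n\le\infty$, let $g_n$ be the
$\mathrm{beta}(1+c/n,\,c-c/n)$ density, where $c/\infty=0$, and put
\[
T_n(x)=a\int_x^1y^{-1}g_n(y)\,dy.
\]
Then $T_\infty=M_{\theta_i}$. For finite $n$ we have $T_n=anL_{n,\theta_i}$,
because $y$ times the $\mathrm{beta}(c/n,\,c-c/n)$ density equals $g_n(y)/n$.
Thus $p_i=T_\infty^{-1}(\Gamma_i)$, and $p_{i,n}=T_n^{-1}(\Gamma_i)$ for
$n\ge i$.

The densities $g_n$ converge pointwise to $g_\infty$, so (\ref{scheffe}) gives
$T_n(x)\to T_\infty(x)$ for each $x$. The function $T_\infty$ decreases
strictly and continuously from $\infty$ to $0$. If $0<x<p_i<x'<1$, then
$T_n(x)>\Gamma_i>T_n(x')$ for large $n$, and so $x\le p_{i,n}\le x'$.
Therefore $p_{i,n}\to p_i$.

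Next, $y^{-1}\le x^{-1/2}y^{-1/2}$ for $y\ge x$. So, for $2\le n\le\infty$,
\[
T_n(x)\le\frac a{\sqrt x}\int_0^1y^{-1/2}g_n(y)\,dy
=\frac a{\sqrt x}\,
\frac{\Gamma(\frac12+\frac cn)\,\Gamma(1+c)}{\Gamma(1+\frac cn)\,\Gamma(\frac12+c)}
\le\frac K{\sqrt x}.
\]
Here $K$ does not depend on $i$, $n$ or $x$, because the gamma function is
continuous and positive on $[\frac12,\,1+\sup_zc(z)]$. Consequently,
\begin{equation}\label{dom}
\max\{p_{i,n},p_i\}\le K^2/\Gamma_i^2\qquad\text{for all $i$ and $n$.}
\end{equation}
Almost surely $\Gamma_i/i\to1$, so this bound is summable. Dominated
convergence gives $\sum_i|p_{i,n}-p_i|\to0$, which proves the theorem.
\end{proof}

\section{Examples: Comparison to Earlier Statements and Proofs}

The first two items show that the corrections made in Section 2 cannot be
omitted.

\medskip
\noindent\textbf{$\bullet$ Partial sums alone do not suffice.}
Take $p_i=2^{-i}$, and $p_{i,n}=2^{-i}+1/n$ for $i\le n$. Every fixed partial
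sum converges. However, the strong law of large numbers gives
$\mu_n(t)\to\mu(t)+\Pi(t)$ almost surely for each $t$. So the ``if'' half of
the statement in the abstract of Al-Labadi (2016) fails for every $\Pi$.

\medskip
\noindent\textbf{$\bullet$ The printed cut-offs need both hypotheses.}
If $\Pi$ is supported in $(-\infty,T]$, then all cut-offs of $\delta_{T+1}$
vanish. Thus $d(\delta_{T+1},0)=0$, and the condition $a_k\to\infty$ cannot be
dropped. Also, for any $\Pi$, almost surely $\theta_{(k-1)}=\theta_{(k)}=b$
for some $k\ge2$, and then $f_k$ is the indicator of $(-\infty,b)$. We have
$\delta_{b-1/n}\vto\delta_b$, but the $k$th cut-offs are $\delta_{b-1/n}$ and
$0$. So the condition on atoms cannot be dropped either. The original proof
needs the first property when it picks $k$ with $ff_k=f$ for a test function
$f$. It assumes the second when it treats $ff_k$ as continuous.

\medskip
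\noindent\textbf{$\bullet$ Independence of the limiting weights is automatic.}
Al-Labadi (2016) mentions independence only for the array $(p_{i,n})$. This is
enough for Theorem \ref{main}, because each of (a)--(c) then forces
$p_i=\lim_np_{i,n}$ almost surely. Only (a) needs an argument. The same coin
flips show that $s_n$ and $p_{i,n}$ have finite limits $\sigma$ and $q_i$, and
$\rho=\sigma-\sum_iq_i\ge0$ by Fatou's lemma. Condition on the array. For
fixed $t$, almost surely,
\[
\mu(t)-\sum_iq_iI(\theta_i\le t)=\lim_n\sum_i(p_{i,n}-q_i)I(\theta_i\le t).
\]
The right side is a tail function of $(\theta_i)$. By the zero--one law it
equals its mean, which is $\rho\Pi(t)$ by bounded convergence. Taking rational
$t$ gives $\mu=\sum_iq_i\delta_{\theta_i}+\rho\Pi$. The $\theta_i$ are almost
surely distinct, so comparing atoms yields $p_i=q_i$.

\medskip
\noindent\textbf{$\bullet$ Comparison of the proofs.}
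The original route takes three results from Grandell (1977) without proof: a
characterization of vague convergence by test functions, the metric property
of $d_L$, and metrization by $d_L$. Theorem \ref{main} uses no metric, cut-off
or test function, and it extracts everything from convergence at the single
point $m$. In Theorem \ref{metric}, the identity (\ref{fubini}) replaces both
directions of the test-function theorem. What is needed about $d_L$ is proved
in place, by the textbook grid argument.

In Theorem \ref{beta}, the convergence of each weight is obtained by inverting
monotone functions, as in Al-Labadi and Zarepour (2014) and Al-Labadi (2016);
see also Resnick (1987, Proposition 0.1). Those two papers then pass from
partial sums to the series. The first example shows that this step requires
control of the tail, which (\ref{dom}) provides.

\section{Conclusions}

For the measures (\ref{sums}) with weights independent of the locations,
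almost sure vague convergence is the same as almost sure $\ell^1$ convergence
of the weights. The partial-sum criterion is therefore valid for probability
measures, and in general once the total masses are checked. The metrization
theorem follows directly from distribution functions. The finite approximation
of the beta process converges almost surely in total variation.

\end{document}
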